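\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{On the burn--in of properly weighted samples from reversible Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A properly weighted sample defines a jump process which stays at each draw for a time equal to its weight. Proper weighting fixes only the conditional means of the weights. We ask whether the rest of their distribution affects the time needed to approach the target, and show that to first order it does not when the draws form a reversible Markov chain. Under second moment conditions, the total variation distance reached by one weighting at time $t$ is almost reached by any other after a further time of order $\sqrt t$. This order is optimal, and no spectral gap or drift condition is used. For lazy chains the comparison holds at every fixed time with no smoothness or non--lattice assumption, so it covers ordinary importance weights. For general reversible chains it holds after averaging over a time window of bounded length. In particular, cutoff and its location do not depend on the weighting.
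\end{abstract}

\section{Introduction}

Importance sampling (IS) estimates an integral $\pi(h)=\int h\,\dd\pi$ from draws $X_0,X_1,\ldots$ aimed at another distribution $g$, often the states of a Markov chain. If $w=\dd\pi/\dd g$, the estimator is
\[
\hat h_n=\frac{\sum_{i<n}\xi_ih(X_i)}{\sum_{i<n}\xi_i},
\]
with $\xi_i=w(X_i)$. The weights may also be random. The sample is properly weighted (Liu and Chen, 1998) as long as $\E\{\xi_i|X_i\}$ is proportional to $w(X_i)$.

Malefaki and Iliopoulos (2005) studied the process $(Y_t)_{t\geqslant0}$ which spends time $\xi_i$ at $X_i$, and its convergence in distribution to $\pi$. In this way a weighted sample has a burn--in period, as an MCMC output has. They observed that the Metropolis--Hastings (MH) algorithm is such a process with geometric weights, that exponential weights give Markov jump processes, and that any other weights with the same means could be used instead. They also showed that deterministic weights minimise the asymptotic variance of $\hat h_n$. This leaves a question: \emph{what does the choice of weight distribution do to the burn--in?}

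Later work has compared weight distributions by variance (Douc and Robert, 2011; Andral et al., 2024). Rates of convergence have been obtained for one scheme at a time. Andral et al.\ (2024) prove geometric ergodicity for integer weights with uniformly bounded exponential moments, and Dubail (2024) bounds the mixing of certain Markov renewal processes through that of the embedded chain. Bounds of this kind do not determine the burn--in to first order, so they cannot compare two weightings at that precision.

The closest results we know concern the case $\pi=g$, with a clock that is independent of the chain. Chen and Saloff--Coste (2013) showed that cutoff for a lazy chain is equivalent to cutoff in continuous time. Hermon and Peres (2017, Propositions 1.5 and 1.8), solving a problem of Aldous and Fill, compared the lazy, continuous time and two--step averaged versions of a reversible chain, with a time shift $M\sqrt t$ and an error $O(M^{-1}\sqrt{\log M})$. Georgiou and Scalas (2021) treat independent clocks with heavy tails. In these settings $Y_t$ is the chain observed at an independent index. When $\pi\ne g$, the clock has to depend on the path, and the law of $Y_t$ is no longer a mixture of powers of the transition kernel. With deterministic weights it also depends on the arithmetic of the values of $w$.

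Our aim is to give the comparison for state dependent weights of arbitrary distribution. Here is a special case. Suppose that the chain is lazy and reversible and that $w\leqslant w^*$. Let $d_{\rm IS}(t)$ and $d_{\exp}(t)$ be the total variation distances of $Y_t$ from $\pi$ under deterministic and exponential weights. Then, for every initial distribution,
\[
d_{\rm IS}(t+s)\leqslant d_{\exp}(t)+C\Big\{\frac{\sqrt{w^*t}}{s}+\Big(\frac{(w^*)^5}{s}\Big)^{1/15}\Big\},
\]
and the same holds with the two distances exchanged. Here and below $C$ is an absolute constant, which may change from line to line.

From Hermon and Peres (2017) we take the idea of restarting at an almost stationary random time and absorbing the timing error by a maximal inequality of the type of Stein (1961). Since $Y$ is not Markov, the latter is not available directly. We replace it by a resolvent estimate, an iteration over time scales, and an insertion argument which removes the arithmetic effects.

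Section 2 states the comparison theorem and its consequences for cutoff. Section 3 applies it to some standard schemes and examines its hypotheses. In Section 4 we derive it from a result on samples that are stationary at a random time. The longer proofs are in the Appendix.

\section{Jump processes with the same mean weights}

Throughout, $X=(X_n)_{n\geqslant0}$ is a Harris recurrent Markov chain on a standard Borel space $\mathcal X$. Its kernel $P$ is reversible with respect to the probability distribution $g$. The target is $\pi=wg$, with $0<w<\infty$. We call the chain lazy if $P(x,\{x\})\geqslant1/2$ for all $x$, and in general we put
\[
\gamma_\eta:=\pi\{x:P(x,\{x\})<\eta\},\qquad 0<\eta\leqslant1/2.
\]

\begin{definition}
A weighting is a Markov kernel $F_x(\dd v)$ from $\mathcal X$ to $[0,\infty)$ with mean $w(x)$. Given $X$, the weights $\xi_n\sim F_{X_n}$ are drawn independently. With $S_n=\sum_{i<n}\xi_i$ and $N_t=\max\{n:S_n\leqslant t\}$, the associated jump process is $Y_t=X_{N_t}$.
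\end{definition}

Thus time is measured in units of the mean weight. Harris recurrence ensures that $S_n\to\infty$. Let $U$ be an independent $\mathcal U(0,1)$ variable, write $\|\mu\|=\sup_A|\mu(A)|$, and set
\[
d_\ell(t):=\|\PP(Y_{t+\ell U}\in\cdot)-\pi\|\quad(\ell\geqslant0),\qquad d(t):=d_0(t).
\]
Primes will refer to a second weighting of the same chain, with the same initial distribution. All weightings are assumed to satisfy
\begin{equation}\label{b}
\iint v^2F_x(\dd v)g(\dd x)\leqslant b<\infty.
\end{equation}
Note that $1\leqslant g(w^2)=\pi(w)\leqslant b$.

\begin{theorem}\label{main}
Consider two weightings satisfying \eqref{b}. Assume that, for some $\beta<\infty$, one of the following holds:
\begin{enumerate}
\item[\rm(i)] $\E\{\xi_n^2|X_n=x\}\leqslant\beta w(x)$ for all $x$ and both weightings, the law of $X_0$ being arbitrary;
\item[\rm(ii)] the law of $X_0$ is at most $(\beta/b)\pi$.
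\end{enumerate}
Let $t,\ell\geqslant0$, $s>0$ and $\Delta=\{\ell+\sqrt{\beta(t+s)}\}/s$. Then, for all $\ell'>0$ and $0<\eta\leqslant1/2$,
\begin{align}
d'_{\ell'}(t+s)&\leqslant d_\ell(t)+C\Big\{\Delta+\Big(\frac{b}{\min(s,\ell')}\Big)^{1/5}\Big\},\label{avg}\\
d'(t+s)&\leqslant d_\ell(t)+C\Big\{\Delta+\Big(\frac{b^5}{\eta s}\Big)^{1/15}+\gamma_\eta\Big\}.\label{fix}
\end{align}
\end{theorem}

The hypotheses are symmetric in the two weightings, so the theorem gives lower bounds as well. Inequality \eqref{avg} applies to every reversible chain, and the window $\ell'$ needed for a given accuracy depends only on $b$. Inequality \eqref{fix} needs no window. For a lazy chain, fixed $b$ and $\beta$, and $M>0$, it gives
\[
d'(t+M\sqrt{\beta t})\leqslant d(t)+C/M+o(1)\qquad(t\to\infty),
\]
uniformly over chains and targets. Condition (ii) allows $w$ to be unbounded.

Consider now a sequence of such models, indexed by $k$. The distances $d_k$ have \emph{cutoff} at $t_k$ with window $v_k=o(t_k)$ if
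\[
\inf_{t\leqslant t_k-cv_k}d_k(t)\to1\quad\mbox{and}\quad\sup_{t\geqslant t_k+cv_k}d_k(t)\to0
\]
when first $k\to\infty$ and then $c\to\infty$.

\begin{corollary}\label{cut}
Let the $k$th model satisfy the hypotheses of Theorem \ref{main} with constants $b_k,\beta_k$, and choose $\eta_k$ with $\gamma_{\eta_k}\to0$. For $t_k\geqslant0$ put $u_k=\sqrt{\beta_kt_k}+\beta_k+b_k^5/\eta_k$.
\begin{enumerate}
\item[\rm(a)] If $d_k$ has cutoff at $t_k$ with window $v_k$, and $u_k=o(t_k)$, then $d'_k$ has cutoff at $t_k$ with window $u_k+v_k$.
\item[\rm(b)] If $u_k=o(v_k)$ and $d_k(t_k+cv_k)\to\Phi(c)$ on an open interval, with $\Phi$ continuous, then $d'_k(t_k+cv_k)\to\Phi(c)$ on that interval.
\end{enumerate}
Under {\rm(i)}, the same is true of the distances maximised over the initial distribution.
\end{corollary}

\begin{proof}
If $s\geqslant cu_k$ with $c\geqslant1$, and $t\leqslant t_k+Ms$ with $M$ fixed, the error in \eqref{fix} with $\ell=0$ is $O(c^{-1/15})+o(1)$. For (a), take $s\geqslant c(u_k+v_k)$, bound $d_k'(t_k+2s)$ by $d_k(t_k+s)$, and bound $d_k(t_k-s)$ by $d_k'(t_k-2s)$. For (b), use \eqref{fix} in both directions with $s=\delta v_k$, and let $\delta\downarrow0$ after $k\to\infty$. Under (i) one may take suprema over the initial distribution in \eqref{fix}.
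\end{proof}

Part (b) with $t_k=0$ covers sequences without cutoff.

\section{Examples}

\subsection{Importance weights and exponential weights}

For deterministic and exponential weights, the conditional second moments are $w^2$ and $2w^2$. We may therefore take $b=2g(w^2)$ and, in (i), $\beta=2\sup w$. Randomly rounding $\kappa w$ to a neighbouring integer, as in Andral et al.\ (2024), and dividing by $\kappa$ gives a weighting which is covered after adding $1/\kappa$ to both constants.

With exponential weights, $Y$ is a reversible Markov process, whose distance from $\pi$ can be studied by couplings or functional inequalities. Theorem \ref{main} carries such bounds over to ordinary IS. For cutoff no assumption on $\sup w$ is needed.

\begin{proposition}
Consider finite irreducible lazy reversible chains, with distances maximised over the initial state. If exponential weights give cutoff at $t_k$ and $g_k(w_k^2)^5=o(t_k)$, then the ordinary importance weights give cutoff at $t_k$.
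\end{proposition}

\begin{proof}
The Markov jump process has Dirichlet form $\langle f,(I-P)f\rangle_g$. Testing with the indicator of $x$ shows that its spectral gap satisfies $\lambda\leqslant1/[w(x)\{1-\pi(x)\}]$. Hence $w(x)\leqslant2/\lambda$ if $\pi(x)\leqslant1/2$, while $w(x)\leqslant2g(w^2)$ otherwise. The standard bound $d_{\exp}(t)\geqslant e^{-\lambda t}/2$ shows that cutoff forces $\lambda_kt_k\to\infty$. Thus $\beta_k=o(t_k)$, and Corollary \ref{cut}(a) applies.
\end{proof}

\subsection{The Metropolis--Hastings algorithm}

Let $a(x)>0$ be the probability of accepting a proposal made from $x$, and let $\bar a=\pi(a)$. The accepted states form a chain, assumed Harris recurrent, which is reversible with respect to $g=a\pi/\bar a$. The geometric holding times, multiplied by $\bar a$, are a weighting with $w=\bar a/a$, and the $j$th MH iterate is $Y_{j\bar a}$. We may take $b=2\bar a\,\pi(1/a)$ and, in (i), $\beta=2\bar a/\inf a$, when these are finite. The same constants serve for every weighting with smaller conditional variances. By \eqref{avg}, reducing the variance of the holding times, even to zero, leaves the burn--in unchanged to first order, when distances are measured after averaging over a bounded window.

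\subsection{Limits of the comparison}

\begin{example}[The shift $\sqrt{\beta t}$ is needed]
On $\{0,\ldots,k\}$ let the chain move up with probability $1/3$ and down with probability $1/6$ whenever possible, and hold otherwise. Take $X_0=0$, $\pi=g$ and $\xi_n\equiv1$, and let $\xi_n'$ be gamma with mean $1$ and variance $\beta-1$. If $T$ is the hitting time of $k$, the central limit theorem gives
\[
\frac{T-6k}{\sqrt k}\Rightarrow\mathcal N(0,102),\qquad\frac{S'_T-6k}{\sqrt k}\Rightarrow\mathcal N(0,96+6\beta).
\]
The monotone coupling gives $d(t)\leqslant\PP(T>t)$. The set $\{x\geqslant k-k^{1/4}\}$ has $\pi$--measure tending to one, and its hitting time has the same limit laws as $T$. Hence, for large $k$,
\[
d(6k+\sqrt{102k})\leqslant0.16,\qquad d'\big(6k+\tfrac12\sqrt{(96+6\beta)k}\big)\geqslant0.30.
\]
For large fixed $\beta$, the second time exceeds the first by an amount of order $\sqrt{\beta k}$.
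\end{example}

\begin{example}[A polynomial error is needed]\label{two}
Let the $X_n$ be independent and uniform on $\{-1,1\}$, which is a lazy chain. Let $w(x)=1+x/(2k)$, $k\geqslant2$. Then $d_{\exp}(t)\leqslant e^{-t}/(4k)$. With deterministic weights $S_n=n+W_n/(2k)$, where $W_n=\sum_{i<n}X_i$. So $Y_k=X_k$ if $W_k\leqslant0$ and $Y_k=X_{k-1}$ otherwise. By exchangeability,
\[
\E Y_k=\E\{X_{k-1};W_k>0\}=\E W_k^+/k\asymp k^{-1/2}.
\]
The mean of $\pi$ is $1/(2k)$, so $d_{\rm IS}(k)\asymp k^{-1/2}$. The error in \eqref{fix} therefore cannot be $o(s^{-1/2})$, even at $t=0$.
\end{example}

\begin{example}[Reversibility and holding]
Let the chain on $\mathbf Z/k\mathbf Z$ start at $0$ and either hold or advance by one, with equal probabilities, and let $\pi=g$. Unit weights make $Y_t$ binomial modulo $k$, with variance about $t/4$. Exponential weights make it Poisson modulo $k$, with variance $t/2$. By the local limit theorem, the limit profiles on the scale $k^2$ differ by a factor of two in time. Thus Corollary \ref{cut}(b) fails without reversibility. The term $\gamma_\eta$ cannot be omitted either: a chain alternating between two states, started at one of them and given unit weights, has $d\equiv1/2$.
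\end{example}

\begin{example}[Condition \eqref{b} alone does not suffice]
On $\{0,1\}$ let $P(x,\cdot)=g$, $g(1)=k^{-2}$, $\pi(1)=k^{-1}$ and $X_0=1$. Both deterministic and exponential weights satisfy \eqref{b} with $b=4$. Theorem \ref{random} below, with $\tau=1$ and $t=s=k$, gives $d_{\rm IS}(2k)\to0$, whereas $d_{\exp}(3k)\geqslant e^{-3}-1/k$.
\end{example}

We do not claim that the exponents $1/5$ and $1/15$ are optimal. Nor do we know whether holding can be replaced in \eqref{fix} by a spectral aperiodicity condition. For chains without holding, such as independent draws from a continuous $g$, we obtain only \eqref{avg}.

\section{Weighted samples that are stationary at a random time}

For independent draws and weights with hazard rate bounded below, Malefaki and Iliopoulos (2005, Section 4) obtain a random time at which both the state and its remaining sojourn have the equilibrium law. For a reversible chain, approximate stationarity at later fixed times follows from much less. It is enough that the state alone is close to $\pi$ at a random time whose spread is small compared with the additional wait. Peres and Sousi (2015) used stationary stopping times to bound mixing times of reversible chains up to a constant factor. Here no factor is lost in the time or in the distance.

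\begin{theorem}\label{random}
Assume \eqref{b}. Let $\tau$ be a finite stopping time of a filtration $(\mathcal F_n)$ with respect to which $(X_n,\xi_n)$ is Markov with its given transition law. For $t\geqslant0$ and $s>0$ put
\[
\delta=\|\PP(X_\tau\in\cdot)-\pi\|,\qquad\rho^2=\E\min\{(S_{\tau+1}-t)^2/s^2,1\}.
\]
Then, for all $\ell>0$ and $0<\eta\leqslant1/2$,
\begin{enumerate}
\item[\rm(a)] $d_\ell(t+s)\leqslant\delta+C\{\rho+(b/\min(s,\ell))^{1/5}\}$;
\item[\rm(b)] $d(t+s)\leqslant\delta+C\{\rho+(b^5/(\eta s))^{1/15}+\gamma_\eta\}$.
\end{enumerate}
\end{theorem}

To compare two weightings, we draw them along the same path, independently given $X$. The two clocks then differ by a martingale.

\begin{lemma}\label{clock}
Under the hypotheses of Theorem \ref{main},
\[
\E\min\{(S'_{N_t+1}-t)^2/s^2,1\}\leqslant C\beta(t+s)/s^2.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $\ell\leqslant s$, since otherwise $\Delta>1$. The index $\tau=N_{t+\ell U}$ is a stopping time of $\mathcal F_n=\sigma(U,X_i,\xi_i,\xi_i':i\leqslant n)$, and the law of $X_\tau$ is at distance $d_\ell(t)$ from $\pi$. Apply Theorem \ref{random} to the primed weighting. Lemma \ref{clock}, used conditionally on $U$, gives $\rho\leqslant C\Delta$.
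\end{proof}

\section*{Appendix}
\appendix
\setcounter{section}{1}
\setcounter{lemma}{0}

We first recall the stationary version of the jump process (cf.\ Thorisson, 2000). Let $\PP^\circ$ be the law of the two--sided stationary sequence $\omega=(X_i,\xi_i)_{i\in\mathbf Z}$, with shift $\vartheta$. Take its product with Lebesgue measure in a coordinate $S_0$, and put $S_{i+1}=S_i+\xi_i$. This product is invariant under $(\omega,S_0)\mapsto(\vartheta\omega,S_1)$. Its restriction to $\{S_0\leqslant0<S_1\}$ is a probability measure $\PP^*$. Exactly one $i$ satisfies $S_i\leqslant0<S_{i+1}$, so invariance gives
\begin{equation}\label{palm}
\E^*\sum_if(\vartheta^i\omega,S_i)=\int\E^\circ f(\omega,u)\,\dd u\qquad(f\geqslant0).
\end{equation}
In particular $Y_u\sim\pi$ under $\PP^*$ for every $u$. Also $X_0\sim\pi$ under $\PP^*$, and
\begin{equation}\label{delay}
\PP^*(S_1>L)=\E^\circ(\xi_0-L)^+\leqslant b/L.
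\end{equation}

Let $\PP_x$ be the law of the process which \emph{leaves} $x$ at time zero, that is, $X_0=x$ and $S_1=0$. Put $\PP_\pi=\int\PP_x\,\pi(\dd x)$. Under $\PP^*$, given $(X_0,S_1)$, the process observed from time $S_1$ onwards has law $\PP_{X_0}$.

Fix a measurable $h:\mathcal X\to[0,1]$ and $\ell\geqslant0$. For $u\geqslant0$ and $L>0$ define
\[
h_u(x)=\E_xh(Y_{u+\ell U}),\qquad M(u,L)=\pi\Big(\sup_{u\leqslant v<u+L}h_v\Big).
\]
The supremum is measurable because $v\mapsto h_v(x)$ is right continuous. Since
\[
\pi(h)=\E^*h(Y_{u+L+\ell U})\geqslant\E^*\{h_{u+L-S_1}(X_0);S_1\leqslant L\},
\]
we obtain from \eqref{delay}
\begin{equation}\label{inf}
\pi\Big(\inf_{u\leqslant v<u+L}h_v\Big)\leqslant\pi(h)+b/L.
\end{equation}
We need a similar bound for the supremum. Lemmas \ref{low} and \ref{step} allow us to shorten the interval, and Lemma \ref{ins} deals with short intervals.

\begin{lemma}\label{low}
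Consider weights with values in $[0,B]$ and conditional mean $\tilde w>0$, where $\tilde\pi=\tilde wg$ has mass at most one. For $0\leqslant f\leqslant1$, let $G_uf(x)$ be the mean of $f$ at time $u$ for the jump process with $X_0=x$ and $S_0=0$. Let $H_uf(x)$ be the same quantity for exponential weights of mean $\tilde w$. Given $s>0$, there are $\Omega,\Lambda\geqslant0$ with $\|\Omega\|_2\leqslant C\sqrt{B/s}$ and $\|\Lambda\|_2\leqslant C/s$ in $\mathcal L^2(\tilde\pi)$ such that, outside a $\tilde\pi$--null set,
\[
\frac1{|J|}\int_JG_uf\,\dd u\leqslant H_sf+\Omega+\Lambda\sup_{u\in J}|u-s|+\frac{CB}{|J|}
\]
for all bounded intervals $J\subset[s/4,\infty)$ of positive length.
\end{lemma}

\begin{proof}
The exponentially weighted process is a non--explosive Markov jump process, reversible with respect to $\tilde\pi$. Thus $H_u=e^{-uA}$, with $A$ self--adjoint and nonnegative. Put $\Lambda=\int_{s/4}^\infty|A^2e^{-uA}f|\,\dd u$. The spectral theorem gives $\|\Lambda\|_2\leqslant4/s$, and $|Ae^{-uA}f|\leqslant\Lambda$ almost everywhere for each $u\geqslant s/4$. Using rational $u$ and right continuity, we get outside one null set
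\begin{equation}\label{lip}
|H_uf-H_sf|\leqslant\Lambda|u-s|\qquad(u\geqslant s/4).
\end{equation}

We next compare Laplace transforms; in this proof primes denote derivatives in $z$. Let $\operatorname{Re}z>0$ and $|z|\leqslant1/(4B)$. Let $\phi=\phi_x(z)$ be the Laplace transform of the weight at $x$, and put $q=(1-\phi)/(z\tilde w)$ and $a=q/\phi$. The function $q$ is the Laplace transform of the excess life distribution, whose mean is at most $B/2$. Hence $|q|\leqslant1$, $|q'|\leqslant B/2$, $|\phi'|\leqslant B$ and $|\phi|\geqslant3/4$, so that
\[
|a-1|\leqslant2B|z|\leqslant1/2,\qquad|a'|\leqslant3B.
\]
For bounded complex functions $y,\psi$ on $\mathcal X$,
\begin{equation}\label{res}
(I-P)y+z\tilde way=\tilde w\psi\quad\Longrightarrow\quad\|y\|_2\leqslant2\|\psi\|_2/|z|.
\end{equation}
To see this, take the inner product with $y$ in $\mathcal L^2(g)$. By reversibility $\mathcal E=\langle(I-P)y,y\rangle_g$ is real and nonnegative. Thus $\big|\mathcal E+z\|y\|_2^2\big|\geqslant|z|\|y\|_2^2$, while the term involving $a-1$ is at most $|z|\|y\|_2^2/2$ in modulus.

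Now let $y$ and $y_0$ be the Laplace transforms of $G_uf$ and $H_uf$. Conditioning on the first jump gives $y=\tilde wqf+\phi Py$. As $1/\phi=1+z\tilde wa$, and $a=1$ for exponential weights,
\[
(I-P)y+z\tilde way=\tilde waf,\qquad(I-P)y_0+z\tilde wy_0=\tilde wf.
\]
The difference $D=y-y_0$ and its derivative therefore satisfy
\begin{align*}
(I-P)D+z\tilde waD&=\tilde w(a-1)(f-zy_0),\\
(I-P)D'+z\tilde waD'&=\tilde w\{a'(f-zy_0)-(a-1)(y_0+zy_0')-(a+za')D\}.
\end{align*}
Since $y_0=(z+A)^{-1}f$, we have $\|y_0\|_2\leqslant|z|^{-1}$ and $\|y_0'\|_2\leqslant|z|^{-2}$. Two applications of \eqref{res} yield
\begin{equation}\label{D}
\|D\|_2\leqslant8B,\qquad\|D'\|_2\leqslant56B/|z|.
\end{equation}

Fix a Schwartz probability density $p_1$ whose Fourier transform is supported in $[-1/8,1/8]$, and let $p(u)=p_1(u/B)/B$. Put $\zeta(u)=(G_uf-H_uf)1_{\{u\geqslant0\}}$ and $\zeta_\sigma=p*(e^{-\sigma\,\cdot}\zeta)$. For $0<\sigma\leqslant1/(8B)$, the Fourier transform of $\zeta_\sigma$ is $\hat p(\theta)D(\sigma+i\theta)$. By Plancherel's theorem and \eqref{D},
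\[
\int\|\zeta_\sigma(u)\|_2^2\,\dd u\leqslant CB,\qquad
\int\|u\,\partial_u\zeta_\sigma(u)\|_2^2\,\dd u\leqslant C\int\|\partial_\theta(\theta\hat pD)\|_2^2\,\dd\theta\leqslant CB.
\]
At every $x$,
\[
\sup_{u\geqslant s/4}\zeta_\sigma(u)^2\leqslant\frac8s\int|\zeta_\sigma(u)|\,|u\,\partial_u\zeta_\sigma(u)|\,\dd u.
\]
By the Cauchy--Schwarz inequality, the right side has $\tilde\pi$--integral at most $CB/s$. Let $\sigma\downarrow0$. Fatou's lemma shows that $\Omega:=\sup_{u\geqslant s/4}|p*\zeta(u)|$ has the stated norm. Finally, $|\zeta|\leqslant1$ implies $|\int_J(\zeta-p*\zeta)|\leqslant2\int|u|p(u)\,\dd u\leqslant CB$. Together with \eqref{lip}, this proves the lemma.
\end{proof}

\begin{lemma}\label{step}
Let $0<\eps\leqslant1/32$, $L=b\eps^{-4}$, $s=b\eps^{-5}$ and $u\geqslant0$. There are $\bar f,\bar\Lambda\geqslant0$ with $\pi(\bar f)\leqslant M(u,L)+C\eps$ and $\pi(\bar\Lambda^2)\leqslant C/s^2$ such that
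\[
h_{u+s+r}(x)\leqslant\bar f(x)+|r|\bar\Lambda(x)\qquad(x\in\mathcal X,\ |r|\leqslant s/2).
\]
In particular,
\begin{equation}\label{rec}
M(u+s,16L)\leqslant M(u,L)+C\eps.
\end{equation}
\end{lemma}

\begin{proof}
Put $f=\sup_{u\leqslant v<u+L}h_v$ and $B=b\eps^{-3}$. Let $\tilde Y$ be the process with weights $\min(\xi_i,B)$, and use the notation of Lemma \ref{low} for these weights. Let $E$ be the event that $S_i\leqslant2s$ and $\xi_i>B$ for some $i\geqslant1$. By \eqref{palm} and \eqref{delay},
\[
\PP_\pi(E)\leqslant\PP^*(S_1>s)+3s\,\PP^\circ(\xi_0>B)\leqslant b/s+3sb/B^2\leqslant4\eps.
\]

Let $J=[s+r-L,s+r-L/2]\subset[s/4,2s]$. If $T\in J$ and $\xi_{N_T}\leqslant B$, then $u+s+r-S_{N_T+1}\in[u,u+L)$. The strong Markov property at the index $N_T$ gives
\[
h_{u+s+r}(x)\leqslant\E_x\{f(Y_T);\xi_{N_T}\leqslant B\}+\PP_x(\xi_{N_T}>B)\leqslant\E_xf(\tilde Y_T)+\PP_x(E).
\]
Average this over $T\in J$. The truncated process which enters $x$ at time zero is the one which leaves $x$ at time zero, delayed by an independent time at most $B$. So the averages of $\E_xf(\tilde Y_T)$ and $G_Tf(x)$ differ by at most $B/|J|=2\eps$. Lemma \ref{low} now gives, outside a null set,
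\[
h_{u+s+r}(x)\leqslant\big[H_sf(x)+\Omega(x)+L\Lambda(x)+\PP_x(E)+C\eps\big]+|r|\Lambda(x).
\]

Let $\mathcal X_0$ be $\{\tilde w\geqslant w/2\}$ with that null set removed. On $\mathcal X_0$, let $\bar f$ be the bracket and $\bar\Lambda=\Lambda$. Elsewhere let $\bar f=1$ and $\bar\Lambda=0$. The measure $\pi-\tilde\pi$ is nonnegative, with mass at most $b/B=\eps^3$. Hence
\[
\pi(\mathcal X_0^c)\leqslant2\eps^3,\qquad\pi(H_sf)\leqslant\tilde\pi(f)+\eps^3\leqslant M(u,L)+\eps^3.
\]
On $\mathcal X_0$ we have $\pi\leqslant2\tilde\pi$, and $\sqrt{B/s}=L/s=\eps$. The bounds on $\bar f$ and $\bar\Lambda$ follow. They imply \eqref{rec}, because $16L=16\eps s\leqslant s/2$.
\end{proof}

The next proof inserts into the past an extra holding step whose weight is just below the current one. The identity \eqref{mecke} behind it is an analogue, for geometric runs, of the Mecke formula for Poisson processes. An earlier renewal theorem that is uniform in the weights and needs no arithmetic condition is that of Neyman (1982), for sampling without replacement.

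\begin{lemma}\label{ins}
Let $\ell=0$, $0<\eps\leqslant1$, $L=b\eps^{-4}$ and $u\geqslant b^5/(\eta\eps^{15})$. Then
\[
M(u,L)\leqslant\pi(h)+C(\eps+\gamma_\eta).
\]
\end{lemma}

\begin{proof}
Put $J=[u,u+L)$, $m=b^2\eps^{-10}$ and $n=\lceil b^4/(\eta\eps^{14})\rceil$.

\emph{Step 1: blocks.} Let $\alpha(x)=\eta$ if $P(x,\{x\})\geqslant\eta$, and $\alpha(x)=0$ otherwise. Write
\[
P(x,\cdot)=\alpha(x)\delta_x+\{1-\alpha(x)\}Q(x,\cdot).
\]
The kernel $Q$ is reversible with respect to $\hat g=(1-\alpha)g$, and $g/2\leqslant\hat g\leqslant g$. Mark each transition as a hold or a move, according to the term used. The marked stationary sequence is reversible, and \eqref{palm} remains valid with the marks included in $\omega$.

A \emph{block} is a maximal run of indices joined by holds. Block $0$ is the one containing the index $0$. Under $\PP_x$, the states $Z_j$ of the blocks form a $Q$--chain started at $x$. Given $Z$, the blocks $j\geqslant1$ are independent. Block $j$ has more than $c$ members with probability $\alpha(Z_j)^c$, and its weights are independent draws from $F_{Z_j}$. By reversibility, the same description applies to blocks $-1,-2,\ldots$ under $\PP^\circ$, given $(X_0,\xi_0)$.

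Let $T_j$ be the total weight of block $j$, and let $\nu_x=\alpha(x)F_x$. Let $E_j(I)$ be the event that block $j$ has at least two members and its first weight lies in $I$. Deleting the first member of such a block leaves a block with the original law. Hence, for bounded $\psi$,
\begin{equation}\label{mecke}
\E\{\psi(T_j);E_j(I)|Z\}=\int_I\E\{\psi(T_j+v)|Z\}\,\nu_{Z_j}(\dd v).
\end{equation}

For an index $i$ put $I_i=(\xi_i-\eps,\xi_i]$ and $\lambda_i=\sum_j\nu_{Z_j}$, where $j$ runs over the $n$ blocks preceding that of $i$. Call $i$ \emph{matched} if $\lambda_i(I_i)\geqslant m$. In that case put $\Gamma_i=\sum_j1_{E_j(I_i)}/\lambda_i(I_i)$, with the same range of $j$. Under $\PP^\circ$, given $(X_0,\xi_0)$ and the preceding block states, the numerator of $\Gamma_0$ is a sum of independent indicators with total mean $\lambda_0(I_0)$. Therefore
\begin{equation}\label{var}
\E^\circ\{|\Gamma_0-1|;0\mbox{ matched}\}\leqslant m^{-1/2}=\eps/L.
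\end{equation}

\emph{Step 2: comparison of two times.} We work under $\PP_x$. Call $i$ \emph{good} if it lies in a block numbered above $n$ and is matched. For good $i$, draw $V_i$ from $\lambda_i(\cdot\cap I_i)/\lambda_i(I_i)$, using independent randomisation. Then $V_i\geqslant0$ and $\xi_i-\eps<V_i\leqslant\xi_i$.

Enumerate the indices by block number and position within the block, and consider one such pair. Let $\mathcal G$ be generated by $Z$ and all blocks except the $n$ preceding ones. The event that this member $i$ exists and is good belongs to $\mathcal G$. On that event $X_i$, $I_i$ and $\lambda_i$ are $\mathcal G$--measurable, and $S_i$ is a $\mathcal G$--measurable quantity plus the $n$ preceding totals $T_j$. Summing \eqref{mecke} over these blocks gives
\[
\E\{\psi(S_i+V_i)|\mathcal G\}=\E\{\Gamma_i\psi(S_i)|\mathcal G\}.
\]
For $v,v'\in J$ take $\psi(y)=1_{\{y\leqslant v\}}-1_{\{y\leqslant v'\}}$. Then $|\psi|\leqslant1_J$ and
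\[
1_{\{S_i\leqslant v<S_i+V_i\}}-1_{\{S_i\leqslant v'<S_i+V_i\}}=\psi(S_i)-\psi(S_i+V_i).
\]
Using $V_i\leqslant\xi_i$, we conclude that
\begin{align*}
h_v(x)&\geqslant\E_x\sum_{i\ \rm good}h(X_i)1_{\{S_i\leqslant v<S_i+V_i\}}\\
&\geqslant\E_x\sum_{i\ \rm good}h(X_i)1_{\{S_i\leqslant v'<S_i+V_i\}}-\E_x\sum_{i\ \rm good}|\Gamma_i-1|1_J(S_i).
\end{align*}
Let $\Sigma$ be the time at which block $n$ ends. Let $\mathcal N$ be the set of times from $\Sigma$ onwards which lie in the sojourn of an unmatched index, or within $\eps$ of the end of their own sojourn. The first term in the last line is at least $h_{v'}(x)-\PP_x(\Sigma>u)-\PP_x(v'\in\mathcal N)$. Average over $v'\in J$, and repeat the argument with $1-h$. This gives
\begin{equation}\label{osc}
\sup_{v\in J}h_v(x)-\inf_{v\in J}h_v(x)\leqslant2\min\{e(x),1\},
\end{equation}
where
\[
e(x)=\PP_x(\Sigma>u)+\E_x\Big\{\frac{|J\cap\mathcal N|}{L}+\sum_{i\ \rm good}|\Gamma_i-1|1_J(S_i)\Big\}.
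\]

\emph{Step 3: integration over $x$.} A block at $z$ has mean duration at most $2w(z)$, and
\[
\pi(Q^jw)\leqslant2\hat g(wQ^jw)\leqslant2\hat g(w^2)\leqslant2b.
\]
Thus $\PP_\pi(\Sigma>u)\leqslant4b(n+1)/u\leqslant12\eps$. Under $\PP^*$, the event $S_1\leqslant L$ implies $J+S_1\subset[u,u+2L]$. Applying \eqref{palm} on this interval, and then \eqref{delay} and \eqref{var}, we get
\begin{equation}\label{e}
\pi(\min\{e,1\})\leqslant12\eps+b/L+2\big[\eps+\E^\circ\{\xi_0;0\mbox{ unmatched}\}\big]+2\eps.
\end{equation}

\emph{Step 4: most of the weight is matched.} Let $\varphi(x,v)$ be the $\PP^\circ$--probability that $0$ is unmatched, given $(X_0,\xi_0)=(x,v)$. It is the probability that $\sum_{j=1}^n\nu_{Z_j}(v-\eps,v]<m$ for a $Q$--chain started at $x$.

Consider a two--sided stationary $Q$--chain and the random measure $\Theta=\sum_{j=1}^n\nu_{Z_j}$. Given $Z_i$, the past and the future are independent and have the same law. Therefore
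\[
\varphi(Z_i,v)^2\leqslant\PP\{\Theta(v-\eps,v]<2m+1\,|\,Z_i\}\qquad(1\leqslant i\leqslant n).
\]
Within any cell $(c,c+\eps]$, the points $v$ with $\Theta(v-\eps,v]<2m+1$ satisfy $\Theta(c,v]<2m+1$, so their total $\Theta$--mass is at most $2m+1$. Put $B=b/\eps$. Integrate the last display against $\nu_{Z_i}(\dd v)$ on $(0,B]$, take expectations and sum over $i$. Since $\hat g$ has mass at most one,
\[
n\int\hat g(\dd x)\int_{(0,B]}\varphi(x,v)^2\nu_x(\dd v)\leqslant(2m+1)\lceil B/\eps\rceil\leqslant6b^3\eps^{-12}.
\]
Where $\alpha=\eta$, we have $g(\dd x)F_x(\dd v)\leqslant(2/\eta)\hat g(\dd x)\nu_x(\dd v)$. Separate the events $\alpha(X_0)=0$ and $\xi_0>B$, and use the Cauchy--Schwarz inequality on the remainder. This gives
\[
\E^\circ\{\xi_0;0\mbox{ unmatched}\}\leqslant\gamma_\eta+\frac bB+\Big(\frac{12b^4\eps^{-12}}{\eta n}\Big)^{1/2}\leqslant\gamma_\eta+5\eps.
\]
The lemma follows from \eqref{inf}, \eqref{osc} and \eqref{e}.
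\end{proof}

\begin{proof}[Proof of Theorem \ref{random}]
For (a) let $\eps_*=(2b/\min(s,\ell))^{1/5}$. For (b) let $\ell=0$ and $\eps_*=(4b^5/(\eta s))^{1/15}$. We may assume $\eps_*\leqslant1/64$. In both cases $\eps_0:=(2b/s)^{1/5}\leqslant\eps_*$. Put
\[
\eps_j=2^j\eps_0,\qquad L_j=b\eps_j^{-4},\qquad s_j=b\eps_j^{-5}=32^{-j}s/2,
\]
and choose $K\geqslant0$ with $\eps_*\leqslant\eps_K<2\eps_*$. Let $u_0=s/2$ and $u_j=u_{j-1}-s_j$, so that $u_j\geqslant s/4$. Since $L_{j-1}=16L_j$, inequality \eqref{rec} for $j=1,\ldots,K$ gives
\[
M(s/2,L_0)\leqslant M(u_K,L_K)+C\eps_*.
\]
In case (a), $v\mapsto h_v(x)$ is Lipschitz with constant $1/\ell$. By \eqref{inf},
\[
M(u_K,L_K)\leqslant\pi(h)+b/L_K+L_K/\ell\leqslant\pi(h)+2\eps_K.
\]
In case (b), $u_K\geqslant s/4\geqslant b^5/(\eta\eps_K^{15})$, so Lemma \ref{ins} applies. Thus $M(s/2,L_0)\leqslant\pi(h)+C\bar\eps$, where $\bar\eps=\eps_*$ in (a) and $\bar\eps=\eps_*+\gamma_\eta$ in (b).

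Take $\bar f$ and $\bar\Lambda$ from Lemma \ref{step} with $\eps=\eps_0$ and $u=s/2$, and put $R=S_{\tau+1}-t$. On $\{|R|\leqslant s/4\}$, the strong Markov property gives
\[
\E\{h(Y_{t+s+\ell U})|\mathcal F_\tau\}=h_{s-R}(X_\tau)\leqslant\bar f(X_\tau)+|R|\bar\Lambda(X_\tau).
\]
Let $\mu$ be the law of $X_\tau$ and $\chi=\dd(\mu\wedge\pi)/\dd\mu$. Then $0\leqslant\chi\leqslant1$, $\chi\mu\leqslant\pi$ and $\mu(1-\chi)=\delta$. Splitting the expectation by means of $\chi(X_\tau)$ and using the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\E h(Y_{t+s+\ell U})&\leqslant\delta+\PP(|R|>s/4)+\pi(\bar f)+s\rho\,\pi(\bar\Lambda^2)^{1/2}\\
&\leqslant\pi(h)+\delta+C(\rho+\bar\eps).
\end{align*}
Taking the supremum over indicators $h$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{clock}]
We may assume $\beta\leqslant s$. Put $\tau=N_t$, $R=S'_{\tau+1}-t$ and $m_2(x)=\E\{\xi_0^2+(\xi_0')^2|X_0=x\}$. Treating $\tau=0$ separately and using $0<S_{\tau+1}-t\leqslant\xi_\tau$, we have
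\[
|R|\leqslant\xi_0+\xi_0'+\Big|\sum_{i=1}^\tau(\xi_i'-\xi_i)\Big|+\Big(\sum_{i=1}^\tau\xi_i^2\Big)^{1/2}.
\]
The event $\{i\leqslant\tau\}=\{S_i\leqslant t\}$ is determined before the $i$th weights are drawn, so the first sum is a stopped martingale. Consequently, for any event $E$ determined at index $0$,
\begin{equation}\label{mart}
\E\min\Big\{\frac{R^2}{s^2},1\Big\}\leqslant\PP(E^c)+\frac Cs\,\E w(X_0)+\frac C{s^2}\,\E\Big\{\sum_{i=1}^\tau m_2(X_i);E\Big\}.
\end{equation}

Under (i), $w\leqslant\beta$ and $m_2\leqslant2\beta w$. The finite quantity $W_n=\E\sum_{i\leqslant\tau\wedge n}w(X_i)$ satisfies
\[
W_n=\E S_{(\tau\wedge n)+1}\leqslant t+\E\xi_{\tau\wedge n}\leqslant t+\sqrt{\beta W_n}.
\]
Hence $W_n\leqslant2t+\beta$. Let $n\to\infty$ and use \eqref{mart} with $E$ the sure event.

Under (ii), it suffices to treat $X_0\sim\pi$ and $\beta=b$, in which case $\E w(X_0)\leqslant b$. Adjoin at index $0$ a variable $S^*$, conditionally independent of the rest given $X_0$, such that $(X_0,S^*)$ has the law of $(X_0,S_1)$ under $\PP^*$. Take $E=\{S^*\leqslant s\}$, so that $\PP(E^c)\leqslant b/s$. On $E$, the inequalities $1\leqslant i\leqslant\tau$ imply $S^*+S_i-S_1\in[0,t+s]$. By \eqref{palm}, the last expectation in \eqref{mart} is therefore at most $(t+s)g(m_2)\leqslant2b(t+s)$.
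\end{proof}

\section*{References}

\begin{small}
\begin{description}
\item Andral C., Douc R., Marival H. and Robert C.P. 2024. The importance Markov chain. Stochastic Processes and their Applications 171: 104316.
\item Chen G.-Y. and Saloff--Coste L. 2013. Comparison of cutoffs between lazy walks and Markovian semigroups. Journal of Applied Probability 50: 943--959.
\item Douc R. and Robert C.P. 2011. A vanilla Rao--Blackwellization of Metropolis--Hastings algorithms. The Annals of Statistics 39: 261--277.
\item Dubail B. 2024. Cutoff for mixtures of permuted Markov chains: reversible case. arXiv:2401.03937.
\item Georgiou N. and Scalas E. 2021. Bounds for mixing times for finite semi--Markov processes with heavy--tail jump distribution. arXiv:2111.08672.
\item Hermon J. and Peres Y. 2017. The power of averaging at two consecutive time steps: proof of a mixing conjecture by Aldous and Fill. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques 53: 2030--2042. (Numbering as in arXiv:1508.04836.)
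\item Liu J.S. and Chen R. 1998. Sequential Monte Carlo methods for dynamic systems. Journal of the American Statistical Association 93: 1032--1044.
\item Malefaki S. and Iliopoulos G. 2005. On convergence of importance sampling and other properly weighted samples to the target distribution. arXiv:math/0505045.
\item Neyman A. 1982. Renewal theory for sampling without replacement. The Annals of Probability 10: 464--481.
\item Peres Y. and Sousi P. 2015. Mixing times are hitting times of large sets. Journal of Theoretical Probability 28: 488--519.
\item Stein E.M. 1961. On the maximal ergodic theorem. Proceedings of the National Academy of Sciences of the USA 47: 1894--1897.
\item Thorisson H. 2000. Coupling, Stationarity, and Regeneration. Springer--Verlag, New York.
\end{description}
\end{small}

\end{document}
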